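# Exponential convergence of tapered ergodic averages under drift and minorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a Markov chain satisfying a geometric drift condition and a one-step minorization condition with constant $\epsilon$. Roberts and Rosenthal bounded the total variation distance from $\frac1n\sum_{k=1}^n\mathcal L(X_k)$ to stationarity by a multiple of $1/n$. We improve their constant, and show that ours is the best possible in terms of the drift and minorization parameters once the permitted initial mean of the drift function is large enough. Under the same hypotheses, we then show that explicit tapered averages converge exponentially. As $\epsilon\to0$ with the drift parameters fixed, our exponent is asymptotic to the best that any weights can guarantee, which is the tail exponent of the regeneration time. Neither aperiodicity nor reversibility is assumed.

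**Keywords.** ergodic average, tapering, computable bounds, drift condition, minorization condition, periodicity.

## 1. INTRODUCTION.

Drift and minorization conditions force a Markov chain to regenerate quickly, but they allow it to be periodic. Roberts and Rosenthal (1997, Theorem 4) therefore studied the averages $\frac1n\sum_{k=1}^n\mathcal L(X_k)$, and used shift-coupling to bound their distance to the stationary distribution $\pi$ by an explicit multiple of $1/n$. Bounds of the same order follow from the sharper regeneration estimates of Roberts and Tweedie (1999), and from the bounds on Poisson's equation of Hervé and Ledoux (2025) and Glynn, Lin and Liu (2025).

The regeneration time has an exponential tail, with an exponent found by Roberts and Tweedie. For *reversible chains with non-negative spectrum*, Baxendale (2005) and Jerison (2019) proved that $\mathcal L(X_n)$ converges with that same exponent, and Qin and Hobert (2021) showed that this is close to optimal. Without reversibility, near-periodicity can make convergence far slower, even for strongly aperiodic chains (Baxendale, 2005, Section 3.1; see also Bednorz, 2013). Sampling at random times is a standard remedy, for which Rosenthal (2003) gave quantitative geometric bounds. To our knowledge, the best exponent that time averaging can guarantee has not been identified, even asymptotically.

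We keep the hypotheses of Roberts and Rosenthal and strengthen their conclusion in two ways. For uniform averages, Theorem 4 gives a constant which is logarithmic, rather than linear, in the initial mean of the drift function. It is the exact worst-case constant when the permitted initial mean is at least the usual bound on the stationary mean.

Our main result, Theorem 7, replaces $1/n$ by $e^{-\Gamma n}$, up to an explicit prefactor, for a tapered average of $\mathcal L(X_1),\dots,\mathcal L(X_n)$. Here

$$\Gamma=\big(\gamma_*^{-1/2}+8H^{1/2}\big)^{-2},$$

where $\gamma_*$ is the worst-case tail exponent of the regeneration time and $H$ depends only on the drift condition. No weights can guarantee an exponent above $\gamma_*$, and $\Gamma/\gamma_*\to1$ as the minorization constant tends to zero with the drift fixed. In that regime, averaging recovers the reversible exponent for every chain. When the drift rate satisfies $\lambda\ge\frac12$, the exponent $\Gamma$ is also optimal up to an absolute factor for all values of the other parameters. Theorem 8 gives a version whose weights do not depend on the chain.

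Section 2 contains two analytic estimates, and Section 3 applies them to Markov chains. The examples of Section 4 prove the optimality statements and give numerical comparisons.

## 2. BOUNDS INVOLVING GENERATING FUNCTIONS.

Let $\{X_k\}$ have transition kernel $P$, initial distribution $\nu$ and stationary distribution $\pi$. Write $\|\mu-\mu'\|=\sup_S|\mu(S)-\mu'(S)|$. A weighted average of the laws $\mathcal L(X_k)$ is the law of $X_N$ for a random time $N$ independent of the chain. All sampling times below are independent of the chain. We mainly use

$$N=b+U_1+\dots+U_m,\tag{1}$$

where the $U_j$ are independent and uniform on $\{1,\dots,q\}$. The choice $b=0$, $m=1$, $q=n$ gives the ordinary ergodic average. Larger $m$ gives weights that taper off at both ends.

Tapering suppresses rapid oscillations, a familiar fact in Fourier analysis; see Das and Yorke (2018) for its use with quasiperiodic orbits. As a result, generating functions need to be controlled only at low frequencies.

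**Proposition 1.** *Let $N$ be as in (1), with integers $b\ge0$, $m\ge2$, $q\ge18$. Put $n=b+mq$, and let $0<\alpha\le1/q$. Suppose that $|r_k|\le1$ for all $k$, and that $\Delta(s)=\sum_{k\ge0}r_ke^{sk}$ extends analytically from $\{\operatorname{Re}s<0\}$ to a neighbourhood of*

$$\Omega=\{s:\ -1/n\le\operatorname{Re}s\le\alpha,\ \ |\operatorname{Im}s|\le2\pi/q\},$$

*with $|\Delta|\le Jq$ on $\Omega$. Then*

$$|\mathbf E\,r_N|\ \le\ 2J\,(e^{-\alpha b}+e^{-m})+\frac{6n}{q}\,e^{-m}.$$

**Proof.** Write $s=u+i\theta$. We have

$$\mathbf Ee^{-sU_1}=e^{-s(q+1)/2}\,\frac{\sinh(qs/2)}{q\sinh(s/2)},$$

and $|\sin y|\le|\sinh(x+iy)|\le\cosh x$. Since $\mathbf EN\le n$, for $-1/n\le u\le\alpha$ this gives

$$|\mathbf Ee^{-sN}|\le e\,\chi(\theta)^m,\qquad \chi(\theta)=\frac{\cosh(1/2)}{q\,|\sin(\theta/2)|}.$$

For $2\pi/q\le|\theta|\le\pi$ we have $\chi(\theta)\le\cosh(1/2)/(18\sin(\pi/18))<1/e$. The integral of $\chi^2$ over these $\theta$ is $4q^{-2}\cosh^2(1/2)\cot(\pi/q)\le1.62/q$.

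By Fourier inversion,

$$\mathbf E\,r_N=\frac1{2\pi i}\int_{-1/n-i\pi}^{-1/n+i\pi}\Delta(s)\,\mathbf Ee^{-sN}\,ds.$$

Use Cauchy's theorem to replace the left side of $\Omega$ in this path by its other three sides.

The right side has length $4\pi/q$, and $|\mathbf Ee^{-sN}|\le e^{-\alpha b}$ on it. It contributes at most $2Je^{-\alpha b}$. The horizontal sides have total length at most $4/q$, and contribute at most $(2e/\pi)Je^{-m}\le2Je^{-m}$. On the rest of the path, $|\Delta|\le(1-e^{-1/n})^{-1}\le n+1$, so its contribution is at most

$$\frac{n+1}{2\pi}\cdot e\cdot e^{-(m-2)}\cdot\frac{1.62}{q}\ \le\ \frac{6n}q\,e^{-m},$$

using $n\ge36$. ∎

To construct the extension we use a quantitative form of the Eneström–Kakeya theorem.

**Lemma 2.** *If $c_0\ge c_1\ge\dots\ge0$ and $\operatorname{Re}\omega\ge\eta>0$, then*

$$\Big|\sum_{k\ge0}c_ke^{-\omega k}\Big|\ \ge\ \frac{\eta}{|\omega|}\sum_{k\ge0}c_ke^{-\eta k}.$$

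**Proof.** We have

$$(1-e^{-\omega})\sum_{k\ge0} c_ke^{-\omega k}=c_0-\sum_{k\ge1}(c_{k-1}-c_k)e^{-\omega k}.$$

The modulus of the right side is at least its value at $\omega=\eta$, which is $(1-e^{-\eta})\sum c_ke^{-\eta k}$. Finally, $|1-e^{-\omega}|=|\omega\int_0^1e^{-\omega t}dt|\le|\omega|(1-e^{-\eta})/\eta$. ∎

## 3. BOUNDS FROM DRIFT AND MINORIZATION.

Throughout this section, $V:\mathcal X\to[1,\infty)$ is measurable, $\nu(V)<\infty$, and $C=\{V\le d\}$. We assume that for some $0<\lambda<1$, $\Lambda<\infty$, $0<\epsilon\le1$ and probability measure $Q$,

(i) (*drift condition*) $PV\le\lambda V+\Lambda\mathbf 1_C$;

(ii) (*minorization condition*) $P(x,\cdot)\ge\epsilon Q(\cdot)$ for $x\in C$.

Let $A$ be an upper bound for $PV$ on $C$, for instance $\lambda d+\Lambda$. Set

$$a=\log\frac1\lambda,\qquad K=\frac{\Lambda}{1-\lambda},\qquad B=\frac{A-\epsilon}{1-\epsilon},\qquad H=1+\frac{\log(2K)}{a},$$

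with $B=1$ if $\epsilon=1$.

Iterating (i) gives $P^kV\le\lambda^kV+(1-\lambda^k)K$. Thus $\pi(V\wedge c)\le\pi((\lambda^kV+K)\wedge c)$ for every $c$. Letting $k\to\infty$ and then $c\to\infty$ shows that $1\le\pi(V)\le K$. Integrating (i) now gives $\pi(C)>0$, and then (ii) gives $Q(V)\le A/\epsilon$.

For $v\ge1$, let $\xi_v$ be a random variable supported on two consecutive non-negative integers, with $\mathbf E\lambda^{-\xi_v}=v$. This determines its law. Put $\phi(v)=\mathbf E\xi_v$, so that $\phi(v)\le a^{-1}\log v$. Let $\sigma=\min\{k\ge0:X_k\in C\}$.

**Lemma 3.** *If $\mu$ is a probability measure with $\mu(V)\le v$, and $0<\gamma\le a$, then*

$$\mathbf E_\mu\sigma\le\phi(v),\qquad \mathbf E_\mu e^{\gamma\sigma}\le\mathbf Ee^{\gamma\xi_v}\le v^{\gamma/a}.$$

**Proof.** By (i), $\lambda^{-(k\wedge\sigma)}V(X_{k\wedge\sigma})$ is a supermartingale, so $\mathbf E_\mu\lambda^{-\sigma}\le v$. The functions $v\mapsto\phi(v)$ and $v\mapsto\mathbf Ee^{\gamma\xi_v}$ are the piecewise linear interpolants of $a^{-1}\log v$ and $v^{\gamma/a}$ at the points $\lambda^{-j}$, $j\ge0$. They are therefore increasing and concave, and lie below the functions they interpolate. Apply Jensen's inequality to $\lambda^{-\sigma}$. ∎

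Let $R(x,\cdot)=P(x,\cdot)-\epsilon\mathbf 1_C(x)Q(\cdot)$ be the kernel of the chain killed when it regenerates. Define

$$D=\frac{1-\epsilon}{\epsilon}\,\big(1+\phi(B)\big),\qquad \gamma_*=\max\big\{\gamma\in(0,a]:\ (1-\epsilon)\,\mathbf Ee^{\gamma(1+\xi_B)}\le1\big\}.$$

If $\epsilon=1$ then $\gamma_*=a$. Otherwise

$$\min\Big\{a,\ \frac{-\log(1-\epsilon)}{1+a^{-1}\log B}\Big\}\ \le\ \gamma_*\ \le\ \frac{-\log(1-\epsilon)}{1+\phi(B)}.\tag{2}$$

The left side is the exponent of Roberts and Tweedie (1999). Our $\gamma_*$ differs from it only by using that $\sigma$ is an integer.

Put $L(x)=\mathbf E_x\sigma$ and, for $0<\gamma\le\gamma_*$, put $W(x)=\mathbf E_xe^{\gamma\sigma}$. Off $C$ we have $RL=L-1$ and $RW=e^{-\gamma}W$. On $C$ we have $L=0$, $W=1$, $R1=1-\epsilon$ and $RV\le A-\epsilon$. So on $C$, Lemma 3 gives $RL\le(1-\epsilon)\phi(B)$ and $RW\le(1-\epsilon)\mathbf Ee^{\gamma\xi_B}$. Hence, on all of $\mathcal X$,

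$$R(L+D+1)\le L+D,\qquad RW\le e^{-\gamma}W,\qquad 1\le W\le V^{\gamma/a}.\tag{3}$$

We treat uniform averages first, using the regenerative solution of Poisson's equation (see Glynn, Lin and Liu, 2025, Section 2). Fix a measurable set $S$, and put

$$p=\pi(S),\qquad f=P\mathbf 1_S-p,\qquad g=\sum_{k\ge0}R^kf.$$

By (3), $|g|\le\sum_kR^k1\le L+D+1$. Integrating $g=f+Pg-\epsilon Q(g)\mathbf 1_C$ against $\pi$ gives $Q(g)=0$. Thus $g-Pg=f$.

Let $g^+$ and $g^-$ be the supremum and infimum of $g$ on $C$; both are finite. No killing occurs before $C$ is reached, so $g(x)=\mathbf E_x[\sum_{k<\sigma}f(X_k)+g(X_\sigma)]$. Since $-p\le f\le1-p$,

$$g^--pL\ \le\ g\ \le\ g^++(1-p)L.\tag{4}$$

On $C$ we have $g=\epsilon Q(S)-p+R(\mathbf 1_S+g)$. Inserting (4) gives

$$g^+-g^-\le(1-\epsilon)\big(1+g^+-g^-+\phi(B)\big),$$

that is, $g^+-g^-\le D$. Using (4) again,

$$\sum_{k=1}^n\big(\nu P^k(S)-p\big)=\nu(g)-\nu P^n(g)\le D+(1-p)\,\nu(L)+p\,\nu P^n(L).$$

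Both $\nu(V)$ and $\nu P^n(V)$ are at most $\max(\nu(V),K)$. Applying Lemma 3, and taking the supremum over $S$, proves the following.

**Theorem 4.** *Under (i) and (ii), for every $n\ge1$,*

$$\Big\|\frac1n\sum_{k=1}^n\mathcal L(X_k)-\pi\Big\|\ \le\ \frac1n\left(\frac{1-\epsilon}{\epsilon}\big(1+\phi(B)\big)+\phi\big(\max(\nu(V),K)\big)\right).$$

*The bound remains valid with $\phi(v)$ replaced by $\log v/\log(1/\lambda)$.*

**Remarks.**

1. The constant of Roberts and Rosenthal is $\sum_{k\ge1}\big[2(1-\epsilon)^{rk}+(\lambda^{1-r}A^r)^k(\nu(V)+K)\big]$, for $0<r<1$. It is finite only if $1/r>1+a^{-1}\log A$, and its first part is at least $2(1-\epsilon)/(r\epsilon)$. So it is asymptotically at least twice ours as $\epsilon\to0$, and it is linear in $\nu(V)+K$.

2. Roberts and Rosenthal remark that the average over times $n+1,\dots,2n$ sometimes converges exponentially. Conditions (i) and (ii) cannot guarantee this: for a deterministic cycle on two points, the error is $1/(2n)$ for odd $n$. This is why we taper.

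We now verify the hypothesis of Proposition 1. The obstacle is a possible zero of $\sum_kz^kQR^k1$, whose coefficients are the tail probabilities of a regeneration cycle. A lower bound on the hazard rate of the cycle would remove it (compare Berenhaut and Lund, 2001), but here the hazard rate may vanish. However, (3) shows that the sequence $QR^kW$ decreases by a factor $e^{-\gamma}$ at every step. We apply Lemma 2 to that sequence, and show that replacing $W$ by $1$ costs little at low frequencies.

**Lemma 5.** *Let $0<\gamma\le\gamma_*$, $0<\alpha<\gamma$ and $\alpha\le a/2$. Put $\mu=\sum_{k\ge0}e^{\alpha k}QR^k$. Then $\mu(W)<\infty$, and for $\operatorname{Re}s\le\alpha$,*

$$\Big|\sum_{k\ge0}e^{sk}\,QR^k1\Big|\ \ge\ \Big(\frac{\gamma-\alpha}{|\gamma-s|}-\gamma H\Big)\,\mu(W).$$

**Proof.** Write $t=e^\alpha$, so that $1<t\le\lambda^{-1/2}$. By (3), $\mu(1)\le\mu(W)<\infty$. Since $QR^{k+1}V\le\lambda QR^kV+\Lambda QR^k1$ and $t\lambda<1$, also $\mu(V)<\infty$.

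We have $t\mu P=\mu-Q+t\epsilon\mu(C)Q$, and

$$t\epsilon\mu(C)=\sum_{k\ge0}t^{k+1}\big(QR^k1-QR^{k+1}1\big)\ge1.$$

Hence $\mu\le t\mu P$. By (i), $\mu(V)\le t\lambda\mu(V)+t(1-\lambda)K\mu(1)$, so

$$\frac{\mu(V)}{\mu(1)}\le\frac{(1-\lambda)K}{\sqrt\lambda-\lambda}=(1+\lambda^{-1/2})K\le\frac{2K}\lambda=e^{aH}.$$

Since $W\le V^{\gamma/a}$, Jensen's inequality gives $\mu(W)\le e^{\gamma H}\mu(1)$. Therefore

$$\Big|\sum_ke^{sk}QR^k(W-1)\Big|\le\mu(W)-\mu(1)\le\gamma H\,\mu(W).$$

By (3), $c_k=e^{\gamma k}QR^kW$ is non-increasing. Lemma 2, with $\omega=\gamma-s$ and $\eta=\gamma-\alpha$, gives

$$\Big|\sum_ke^{sk}QR^kW\Big|\ge\frac{\gamma-\alpha}{|\gamma-s|}\,\mu(W).$$

Subtracting completes the proof. ∎

**Proposition 6.** *Assume (i) and (ii). Let $0<\delta\le\frac12$, and let $N$ be as in (1), with integers $b\ge0$, $m\ge2$ and $q\ge9H/\delta$. Put $\gamma=\min(\gamma_*,1/q)$. Then*

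$$\|\mathcal L(X_N)-\pi\|\ \le\ \frac{54\,\nu(V)^{\gamma/a}}{(\delta\gamma q)^2}\Big(e^{-(1-\delta)\gamma b}+e^{-m}\Big)+\frac{6(b+mq)}q\,e^{-m}.$$

**Proof.** Put $\alpha=(1-\delta)\gamma$ and $\kappa=\delta\gamma q\le\frac12$. Then $q\ge18$ and $\gamma H\le\kappa/9\le\frac1{18}$. Since $aH\ge\log2$, we also have $\alpha\le a/2$.

Fix a measurable set $S$. Let $f=\mathbf 1_S-\frac12$ and $r_k=\nu P^k(S)-\pi(S)$. For $z=e^s$ with $\operatorname{Re}s<\gamma$, let $G_z=\sum_kz^kR^k$. By (3), when $\operatorname{Re}s\le\alpha$,

$$2|G_zf|,\ \ |G_z1|\ \le\ \frac{W}{1-e^{-\delta\gamma}}\ \le\ \frac{1.015\,q}{\kappa}\,W,\tag{5}$$

where we used $\delta\gamma\le1/36$.

For $|z|<1$, the bounded function $h=\sum_kz^kP^kf$ satisfies $(I-zR)h=f+zQ(h)(1-R1)$. Applying $G_z$ gives

$$h=G_zf+Q(h)\big(1-(1-z)G_z1\big).$$

Integrating against $Q$ gives $QG_zf=(1-z)\,Q(h)\,QG_z1$. Integrating against $\nu-\pi$ then gives

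$$\Delta(s)=\sum_kr_kz^k=(\nu-\pi)G_zf-\frac{QG_zf}{QG_z1}\,(\nu-\pi)G_z1\tag{6}$$

wherever $QG_z1\ne0$.

On the rectangle $\Omega$ of Proposition 1, $|\gamma-s|\le\sqrt{4+4\pi^2}/q<6.6/q$. So by Lemma 5,

$$|QG_z1|\ \ge\ \Big(\frac\kappa{6.6}-\frac\kappa9\Big)\mu(W)\ \ge\ \frac{\kappa}{25}\,\mu(W).$$

Thus (6) extends $\Delta$ analytically to a neighbourhood of $\Omega$. Moreover $|QG_zf|\le\frac12\mu(W)$ on $\Omega$. By Lemma 3, $\nu(W)\le\nu(V)^{\gamma/a}$ and $\pi(W)\le K^{\gamma/a}\le e^{\gamma H}<1.06$. Combining these with (5) and (6), on $\Omega$ we have

$$|\Delta|\le\Big(\frac12+\frac{25}{2\kappa}\Big)\cdot\frac{1.015\,q}\kappa\cdot2.06\,\nu(V)^{\gamma/a}\le\frac{27\,\nu(V)^{\gamma/a}}{\kappa^2}\,q.$$

Apply Proposition 1 and take the supremum over $S$. ∎

It remains to choose the parameters. In the setting of Proposition 6, suppose that $n\ge b+mq$, and that a number $\beta>0$ satisfies

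$$\beta\le\gamma,\qquad m\ge\lfloor\beta n\rfloor\ge2,\qquad(1-\delta)\gamma b\ge\lfloor\beta n\rfloor.\tag{7}$$

Then $\delta\gamma q\ge9\beta H$ and $q\ge18H$, and both exponentials in the proposition are at most $e^{1-\beta n}$. Hence

$$\|\mathcal L(X_N)-\pi\|\le\Big(\frac{4\,\nu(V)^{\gamma_*/a}}{(\beta H)^2}+\frac nH\Big)e^{-\beta n}.\tag{8}$$

Write $Y=1/\gamma_*$, and take $q=\lceil3\sqrt{HY}+18H\rceil$ and $\delta=9H/q$. Let $\alpha=(1-\delta)\gamma$. If $Y\ge q$, then

$$\frac1\alpha=Y+\frac{9HY}{q-9H}\le Y+3\sqrt{HY}.$$

If $Y<q$, then $1/\alpha\le2q$. Since $q\le3\sqrt{HY}+19H$, in both cases

$$q+\frac1\alpha\ \le\ Y+9\sqrt{HY}+57H\ \le\ \big(\sqrt Y+8\sqrt H\big)^2.$$

Let $\beta$ be the reciprocal of the right side, let $n\ge2/\beta$, and put $m=\lfloor\beta n\rfloor$ and $b=n-mq$. Then $\beta\le\alpha$ and $b\ge m/\alpha$, so (7) holds. This proves our main result.

**Theorem 7.** *Suppose that a Markov chain with initial distribution $\nu$ and stationary distribution $\pi$ satisfies (i) and (ii). Put*

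$$\Gamma=\big(\gamma_*^{-1/2}+8H^{1/2}\big)^{-2}.$$

*For $n\ge2/\Gamma$, define the sampling time $N\in\{1,\dots,n\}$ by (1), with*

$$q=\big\lceil3\sqrt{H/\gamma_*}+18H\big\rceil,\qquad m=\lfloor\Gamma n\rfloor,\qquad b=n-mq.$$

*Then*

$$\Big\|\sum_{k=1}^n\mathbf P(N=k)\,\mathcal L(X_k)-\pi\Big\|\ \le\ \Big(\frac{4\,\nu(V)^{\gamma_*/a}}{(\Gamma H)^2}+\frac nH\Big)\,e^{-\Gamma n}.$$

**Remarks.**

1. We have $\Gamma=\gamma_*(1+8\sqrt{\gamma_*H})^{-2}$, and $H$ does not involve $\epsilon$. By (2), $\Gamma=\gamma_*(1-O(\sqrt\epsilon))$ as $\epsilon\to0$ with the drift parameters fixed. The averaging window then occupies a fraction $O(\sqrt\epsilon)$ of the run.

2. The factor $(\Gamma H)^{-2}$ grows as $\epsilon\to0$, but this can be avoided at a small cost in the exponent. If $\gamma_*H\le\delta^2/9$, take $q=\lceil\delta/\gamma_*\rceil$ in Proposition 6. Then $\gamma=\gamma_*$ and $(\delta\gamma q)^{-2}\le\delta^{-4}$.

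3. The theorem bounds the bias of the estimator $\sum_k\mathbf P(N=k)\mathbf 1_S(X_k)$, uniformly in $S$. It says nothing about the variance.

4. Giacomin (2008) found a related phenomenon for certain families of renewal sequences: near criticality, their convergence rate equals the decay rate of the inter-arrival law.

Uniform weights have the advantage of requiring no knowledge of the chain. We can keep this advantage by averaging on all dyadic scales at once, in the manner of Ingham (1934).

**Theorem 8.** *Fix $0<\delta\le\frac12$. For $j\ge1$ put*

$$m_j=\Big\lfloor\frac{\delta n}{2^j\,j(j+1)}\Big\rfloor,\qquad b=n-\sum_j2^jm_j,\qquad N'=b+\sum_j\sum_{l=1}^{m_j}U_{j,l},$$

*where the $U_{j,l}$ are independent and $U_{j,l}$ is uniform on $\{1,\dots,2^j\}$. The law of $N'$ depends only on $n$ and $\delta$, and $(1-\delta)n\le N'\le n$. For every chain satisfying (i) and (ii), the bound (8) holds for $N'$ whenever $n\ge2/\beta$, with*

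$$\beta=\min\Big\{(1-\delta)^2\gamma_*,\ \ \frac{\delta^2}{18H\,[\log_2(36H/\delta)]^2}\Big\}.$$

**Proof.** Since $\sum_j1/(j(j+1))=1$, we have $b\ge(1-\delta)n$. Let $q=2^j$ be the least power of two with $q\ge9H/\delta$. Then $j\ge5$, $q<18H/\delta$ and $j+1<\log_2(36H/\delta)$. Hence

$$\beta\le\frac{\delta}{q\,j(j+1)}\le\frac{(1-\delta)^2}q.$$

It follows that $m_j\ge\lfloor\beta n\rfloor$ and $\beta\le(1-\delta)^2\gamma$, where $\gamma=\min(\gamma_*,1/q)$. So (7) holds with $m=m_j$, and (8) holds for the time $b+\sum_lU_{j,l}$. Adding the remaining summands applies a Markov kernel that preserves $\pi$, which cannot increase the distance to $\pi$. ∎

In particular, this one sequence of weights has exponent at least $(1-\delta)^2\gamma_*$ as soon as $\epsilon$ is small enough in terms of $\delta$ and $H$.

## 4. EXAMPLES.

The first two examples give lower bounds. Fix $\lambda$, $\epsilon$, $A\ge1$ and $v\ge1$. Take $\Lambda=A-\lambda$, a value for which (i) holds whenever $PV\le\lambda V$ off $C$ and $PV\le A$ on $C$. Thus $K=(A-\lambda)/(1-\lambda)$.

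Let $\mathcal C$ be the class of chains that satisfy (i) and (ii) with these constants, for some $V$, $d$ and $Q$, and that have $PV\le A$ on $C$ and $\nu(V)\le v$. The smallest error that weights on a run of length $n$ can guarantee over this class is

$$\mathcal E_n=\inf_w\ \sup_{\mathcal C}\ \Big\|\sum_{k=0}^nw_k\,\mathcal L(X_k)-\pi\Big\|,$$

where $w$ ranges over probability vectors.

### 4.1. A chain that regenerates as slowly as possible.

We use the chain of Qin and Hobert (2021, Theorem 5), with a randomized excursion length. The states are $*,0,1,2,\dots$. The state $*$ is absorbing, and each $j\ge1$ moves to $j-1$. From $0$, the chain moves to $*$ with probability $\epsilon$, and otherwise to a fresh copy of $\xi_B$. Take $V(*)=1$, $V(j)=\lambda^{-j}$, $d=1$, and $Q=\pi=\delta_*$. Then $C=\{*,0\}$, and (i) and (ii) hold.

Let $T$ be the absorption time. If $X_0$ has the law of $\xi_v$, then

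$$n\,\Big\|\frac1n\sum_{k=1}^n\mathcal L(X_k)-\pi\Big\|=\sum_{k=1}^n\mathbf P(T>k)\ \longrightarrow\ \mathbf ET-1=\phi(v)+D.\tag{9}$$

For any initial law, and any weights on $\{0,\dots,n\}$, the error is at least $\mathbf P(T>n)$.

Suppose that $\gamma_*<a$. Then $(1-\epsilon)\mathbf Ee^{\gamma_*(1+\xi_B)}=1$. So the function $u(j)=e^{\gamma_*j}$, $u(*)=0$, satisfies $Pu=e^{-\gamma_*}u$. Started from $0$, the chain never exceeds $1+\phi(B)$, so $u(X_n)\le(1-\epsilon)^{-1}$ by (2). Hence $\mathbf P_0(T>n)\ge(1-\epsilon)e^{-\gamma_*n}$.

Suppose instead that $\gamma_*=a$. Start at $n+1$ with probability $\min(1,(v-1)\lambda^{n+1})$, and otherwise at $*$. Then $\nu(V)\le v$, and $\mathbf P(T>n)$ equals that probability.

In both cases, if $v>1$,

$$\limsup_{n\to\infty}\ -\tfrac1n\log\mathcal E_n\le\gamma_*.\tag{10}$$

### 4.2. A family of oscillating chains.

We next show that a dependence on $H$ is unavoidable. Suppose that $\lambda\ge\frac12$, $v\ge K$ and $\log K\ge50$. Put $x_0=6a/\log K$. Since $a\le\log2$ and $a\le1.39(1-\lambda)$, we have $3x_0\le\min(\frac14,1-\lambda)$. For each $x\in[x_0,3x_0]$, we construct a chain in $\mathcal C$ with eigenvalue $1/z$, where $z=1+(1+i)x$.

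Consider the polygonal path through $1,z,z^2,\dots$. After its starting point it has modulus greater than one. Its argument increases continuously, by $\arctan(x/(1+x))\ge0.789x$ along each edge.

On this path, the function $\operatorname{Im}\zeta-\operatorname{Re}\zeta+1$ is positive when the argument is $\pi$ and negative when it is $3\pi/2$. It therefore vanishes in between, at a point

$$(1-t)z^k+tz^{k+1}=1-(1+i)y,$$

with $0\le t\le1$, $y\ge1$ and $1\le k\le6/x$. Put $p=x/(x+y)$, so that $p\le x\le1-\lambda$. Let $Z$ take the values $0$, $k-1$, $k$ with probabilities $1-p$, $p(1-t)$, $pt$. Then $\mathbf Ez^{1+Z}=1$.

On $\{0,\dots,k\}$, let each $j\ge1$ move to $j-1$, and let $0$ move to a copy of $Z$. Take $V(j)=\lambda^{-j}$, $C=\{0\}$ and $Q=P(0,\cdot)$. Then $V\le e^{6a/x_0}=K$ and $PV(0)\le1-p+pK\le A$. So the chain lies in $\mathcal C$ from every starting state. The function $u(j)=z^j$ satisfies $Pu=u/z$, and hence $\pi(u)=0$.

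Let $w$ be weights with worst-case error $E$ over $\mathcal C$, and put $F(z)=\sum_{l=0}^nw_lz^{-l}$. Starting where $|u|$ is largest shows that $|F(z)|\le2E$. As $x$ varies, this bound holds on the outer two thirds of a radius of the disc $|z-1|\le\rho$, where $\rho=3\sqrt2\,x_0\le\sqrt2/4$. On the whole disc, $|F|\le(1-\rho)^{-n}$.

In the unit disc slit along $[r,1)$, the slit has harmonic measure $\frac2\pi\arcsin\frac{1-r}{1+r}$ from the centre (Garnett and Marshall, 2005, Section III.9). For $r=\frac13$ this equals $\frac13$. Since $\log|F|$ is subharmonic,

$$1=F(1)\le(2E)^{1/3}(1-\rho)^{-2n/3}.$$

Using $-\log(1-\rho)\le1.235\rho$ and $aH\le\log(4K)\le1.03\log K$, we obtain

$$\mathcal E_n\ \ge\ \tfrac12e^{-63an/\log K}\ \ge\ \tfrac12e^{-65n/H}.$$

If $\lambda\ge\frac12$ but $\log K<50$, then $\gamma_*\le a\le\log(4K)/H<65/H$, and (10) applies instead. Together with (9) and Theorems 4 and 7, this gives the following.

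**Theorem 9.** *Let $\mathcal C$ and $\mathcal E_n$ be as above.*

*(a) The supremum of $n\|\frac1n\sum_{k=1}^n\mathcal L(X_k)-\pi\|$ over $\mathcal C$ and over $n$ lies between $D+\phi(v)$ and $D+\phi(\max(v,K))$. In particular, it equals $D+\phi(v)$ if $v\ge K$.*

*(b) If $v>1$, then*

$$\frac{\gamma_*}{(1+8\sqrt{\gamma_*H})^2}=\Gamma\ \le\ \liminf_{n\to\infty}-\tfrac1n\log\mathcal E_n\ \le\ \limsup_{n\to\infty}-\tfrac1n\log\mathcal E_n\ \le\ \gamma_*.$$

*(c) If in addition $v\ge K$ and $\lambda\ge\frac12$, then the upper limit is at most $\min(\gamma_*,65/H)$, which is at most $(1+8\sqrt{65})^2\,\Gamma$.*

The absolute constants have not been optimized. We do not determine the exact optimal exponent for fixed $\epsilon$, nor whether the logarithmic factor in Theorem 8 is needed.

### 4.3. Normal autoregressions.

Roberts and Rosenthal (1997, Section 4.5) consider $\mathcal L(X_k\mid X_{k-1}=x)=N(\theta x,1-\theta^2)$, with $V(x)=1+x^2$, $d=4$ and $\nu(V)=2$. Here $\lambda=(1+\theta^2)/2$, $A=2+2\theta^2$, $K=3$, and $\epsilon=2\Phi(-|\theta|\sqrt{3/(1-\theta^2)})$. The resulting coefficients of $1/n$ are as follows.

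| $\lvert\theta\rvert$ | Their Theorem 4 | Theorem 4 above |
|---|---|---|
| 0.75 | 447 | 115 |
| 0.85 | 4969 | 1800 |
| 0.90 | 96021 | 40000 |

Their Theorem 6 uses two minorizations and a transfer condition, and can do better than either column when $\theta<0$.

For $|\theta|=0.9$ we have $H\approx19$ and $\Gamma\approx1.8\times10^{-5}$. Theorem 7 gives an error below $10^{-6}$ at $n=2\times10^6$, whereas their Theorem 4 needs $n\approx10^{11}$. For $|\theta|=0.95$ we find $\Gamma>0.99\,\gamma_*$.

### 4.4. Periodic and nearly periodic chains.

Consider the periodic walk on the integers of Roberts and Rosenthal (1997, Section 4.3), with inward probability $2/3$, started at $0$. Here $\lambda=2\sqrt2/3$, $A=\sqrt2$, $\epsilon=1$ and $K\approx8.24$. Their bound is about $152/n$, while Theorem 4 gives $36/n$. Theorem 7 has $\Gamma\approx1/3590$, and gives an error below $10^{-6}$ at $n=9\times10^4$ without using the value of the period.

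Finally, consider the chain on $\{0,\dots,\ell-1\}$ that moves from $j\ge1$ to $j-1$, and from $0$ to $0$ or $\ell-1$ with equal probability. It is strongly aperiodic, yet $\mathcal L(X_n)$ converges with an exponent of order only $\ell^{-3}$ (Baxendale, 2005, Section 3.1; Jerison, 2019, Section 1.6). Take $\lambda=1-1/\ell$, $V(j)=\lambda^{-j}$, $A=(1+e)/2$, $\Lambda=A-\lambda$ and $\epsilon=1$. From these constants alone, Theorem 7 gives an exponent of order $(\ell\log\ell)^{-1}$.

## REFERENCES

P.H. Baxendale (2005), Renewal theory and computable convergence rates for geometrically ergodic Markov chains. Ann. Appl. Prob. **15**, 700–738.

W. Bednorz (2013), The Kendall's theorem and its application to the geometric ergodicity of Markov chains. arXiv:1301.1481.

K.S. Berenhaut and R. Lund (2001), Geometric renewal convergence rates from hazard rates. J. Appl. Prob. **38**, 180–194.

S. Das and J.A. Yorke (2018), Super convergence of ergodic averages for quasiperiodic orbits. Nonlinearity **31**, 491–501.

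J.B. Garnett and D.E. Marshall (2005), Harmonic Measure. Cambridge University Press.

G. Giacomin (2008), Renewal convergence rates and correlation decay for homogeneous pinning models. Electron. J. Prob. **13**, 513–529.

P.W. Glynn, N. Lin and Y. Liu (2025), Computable bounds on the solution to Poisson's equation for general Harris chains. arXiv:2504.01703.

L. Hervé and J. Ledoux (2025), Computable bounds for solutions to Poisson's equation and perturbation of Markov kernels. Bernoulli.

A.E. Ingham (1934), A note on Fourier transforms. J. London Math. Soc. **9**, 29–32.

D.C. Jerison (2019), Quantitative convergence rates for reversible Markov chains via strong random times. arXiv:1908.06459.

Q. Qin and J.P. Hobert (2021), On the limitations of single-step drift and minorization in Markov chain convergence analysis. Ann. Appl. Prob. **31**. Theorem numbers refer to arXiv:2003.09555.

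G.O. Roberts and J.S. Rosenthal (1997), Shift-coupling and convergence rates of ergodic averages. Comm. Statist. Stochastic Models **13**, 147–165.

G.O. Roberts and R.L. Tweedie (1999), Bounds on regeneration times and convergence rates for Markov chains. Stoch. Proc. Appl. **80**, 211–229.

J.S. Rosenthal (2003), Geometric convergence rates for time-sampled Markov chains. J. Theor. Prob. **16**, 671–688.
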